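\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Consistency Proof for Regularized Multivariate Functional Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized Multivariate Functional Principal Component Analysis (ReMFPCA) obtains smooth principal components (PCs) by maximizing the sample variance under a roughness-penalized norm. Haghbin, Zhao and Maadooliat proved that the estimated eigenvalues and PCs are strongly consistent whenever the smoothing parameters tend to zero. This paper gives a short proof of their theorem that treats all the PCs at once. A sequence that is orthonormal for the penalized inner product still satisfies Bessel's inequality for the unpenalized one. After this observation, it suffices to count dimensions and expand a square. The proof needs no induction over the PCs, no half-smoothing operator and no perturbation theorem. It also covers repeated eigenvalues and eigenfunctions of infinite roughness.
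\end{abstract}

\section{Introduction}
Functional data analysis deals with samples in which each observation is a curve or a vector of curves. Its standard tool for dimension reduction is Functional Principal Component Analysis (FPCA), whose large-sample theory goes back to \citet{dauxois}.

Sample PCs are often rough, and two kinds of penalty are commonly used to smooth them. \citet{rice} penalize the variance. \citet{silverman} penalizes the norm, and proves consistency by induction over the PCs. \citet{bali} extend the inductive argument to robust measures of scale. \citet{qi} develop finer asymptotics for Silverman's estimator using the half-smoothing operator, and \citet{lakraj} study it in an abstract Hilbert space by perturbation theory.

Multivariate FPCA (MFPCA) treats several functional variables jointly \citep{chiou,happ}. \citet{hzm} combine it with Silverman's penalty, using one smoothing parameter per variable, and call the method ReMFPCA. Recent work adds sparsity penalties \citep{zhao} and vector-valued variables \citep{hybrid}. The main theorem of \citet[Theorem 4.2]{hzm} is the strong consistency of ReMFPCA, and their proof follows Silverman's induction.

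The difficulty in this theorem is that the estimated PCs are orthonormal for one inner product and their targets for another. Earlier proofs either compare the two geometries one PC at a time or construct an operator that converts one into the other. We show that neither step is needed. The penalized norm dominates the ordinary norm, and this alone gives
\[
\sum_{i}\|\CC\hat\psi_i-\lambda_i\hat\psi_i\|^2\le 2\sum_i\lambda_i\bigl(\lambda_i-\ip{\CC\hat\psi_i}{\hat\psi_i}\bigr),
\]
where $\CC$ is the covariance operator, the $\lambda_i$ are its eigenvalues, and the $\hat\psi_i$ are the estimated PCs. A dimension count shows that the right side tends to zero, and the theorem follows.

Sections \ref{notation} and \ref{mfpca} fix the notation and recall the two standard facts that the proof uses. Section \ref{remfpca} states the results. Section \ref{comparison} compares the argument with earlier ones and credits its ingredients, and Section \ref{conclusion} concludes. All proofs are in the appendix.

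\section{Preliminary Notations}\label{notation}
We work in the setting of \citet{hzm}. Let $\mathcal T_1,\ldots,\mathcal T_p\subset\mathbb R$ be compact, let $H_\ell=L^2(\mathcal T_\ell)$, and let $\HH=H_1\times\cdots\times H_p$. The inner product of $\HH$ is $\ip{x}{y}=\sum_\ell\ip{x_\ell}{y_\ell}_{H_\ell}$, and its norm is $\|\cdot\|$. We write $x\otimes y$ for the operator $h\mapsto\ip{x}{h}y$, and $\|\cdot\|_{\mathcal L(\HH)}$ for the operator norm.

Let $W_\ell^2\subset H_\ell$ be the Sobolev space of functions $f$ with $f$ and $f'$ absolutely continuous and $f''\in H_\ell$, and put $\WW^2=W_1^2\times\cdots\times W_p^2$. For $\alpha=(\alpha_1,\ldots,\alpha_p)\in[0,\infty)^p$, the penalized inner product and the roughness penalty are
\[
\ip{x}{y}_\alpha=\ip{x}{y}+\sum_{\ell:\,\alpha_\ell>0}\alpha_\ell\ip{x_\ell''}{y_\ell''}_{H_\ell},
\qquad
R_\alpha(x)=\|x\|_\alpha^2-\|x\|^2 .
\]
They are defined on the space $\WW_\alpha\supseteq\WW^2$ of all $x\in\HH$ such that $x_\ell\in W_\ell^2$ whenever $\alpha_\ell>0$. The consistency proof uses only two properties of the penalty:
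\begin{itemize}
\item $R_\alpha$ is a nonnegative quadratic form. In particular, $R_\alpha^{1/2}$ is a seminorm and $\|x\|\le\|x\|_\alpha$.
\item For each fixed $x\in\WW^2$, $R_\alpha(x)\to0$ as $\alpha\to0$.
\end{itemize}
The two supplementary results, Theorems \ref{existence} and \ref{general}, also use the standard facts that $\WW_\alpha$ is an infinite-dimensional Hilbert space and that $\WW^2$ is dense in $\HH$. For those two results we take the $\mathcal T_\ell$ to be nondegenerate intervals.

\section{Multivariate functional PCA}\label{mfpca}
Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) elements of $\HH$ with $E\|X_1\|^2<\infty$ and mean $\mu$. The covariance operator and its sample version are
\[
\CC=E\bigl[(X_1-\mu)\otimes(X_1-\mu)\bigr],\qquad
\hC=\frac1{n-1}\sum_{m=1}^n(X_m-\bar X)\otimes(X_m-\bar X).
\]

The first standard fact is the spectral decomposition of a covariance operator \citep[Chapter 7]{hsing}. There are an orthonormal sequence $(\psi_j)$, the population PCs, and numbers $\lambda_1\ge\lambda_2\ge\cdots\ge0$ such that
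\begin{equation}\label{spectral}
\CC=\sum_j\lambda_j\,\psi_j\otimes\psi_j,\qquad \sum_j\lambda_j=E\|X_1-\mu\|^2<\infty .
\end{equation}

The second is the strong law for the sample covariance \citep{dauxois}, which \citet{hzm} also use:
\begin{equation}\label{slln}
\varepsilon_n:=\|\hC-\CC\|_{\mathcal L(\HH)}\to0\quad\text{with probability 1}.
\end{equation}
Indeed, averages of integrable iid elements of a separable Hilbert space converge almost surely to their mean. Apply this to $Y_m=X_m-\mu$ and to $Y_m\otimes Y_m$, whose Hilbert--Schmidt norm is $\|Y_m\|^2$, and note that $\frac{n-1}{n}\hC=\frac1n\sum_m Y_m\otimes Y_m-\bar Y\otimes\bar Y$. Neither fact involves the penalty.

\section{Regularized Formulation}\label{remfpca}
For $k=1,2,\ldots$ in turn, the $k$-th sample regularized PC $\hat\psi_k$ is any maximizer in the problem
\begin{equation}\label{problem}
\hat\lambda_k=\max\bigl\{\ip{\hC\varphi}{\varphi}:\ \varphi\in\WW_\alpha,\ \|\varphi\|_\alpha=1,\ \ip{\varphi}{\hat\psi_i}_\alpha=0\text{ for }i<k\bigr\}.
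\end{equation}
We suppress the dependence on $n$ and $\alpha$, and put $\tilde\psi_k=\hat\psi_k/\|\hat\psi_k\|$. Since $-\hat\psi_k$ is also a maximizer, any convergence statement needs a choice of sign. We take $\ip{\hat\psi_k}{\psi_k}\ge0$.

\subsection{Existence of Solutions}
The consistency theorem takes the solutions as given. For completeness we include their existence, which is Theorem 4.1 of \citet{hzm}.

\begin{theorem}\label{existence}
For every $\alpha\in[0,\infty)^p$, the successive problems \eqref{problem} have solutions for all $k\in\mathbb N$. The same holds with $\CC$ in place of $\hC$.
\end{theorem}

The solutions need not be unique. For example, once the maximum is zero, every feasible $\varphi$ is a solution. The results below hold for every choice.

\subsection{Consistency and Asymptotic Results}
\citet{hzm} make the following assumptions.
\begin{itemize}
\item[A1.] Each cross-covariance kernel $c(s,t)$ of $X_1$ satisfies $\sup_t\int c(s,t)\,ds<\infty$ and is uniformly continuous in $t$, uniformly in $s$.
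\item[A2.] $\psi_j\in\WW^2$ for all $j$.
\item[A3.] $\lambda_1>\lambda_2>\cdots>0$.
\end{itemize}
The purpose of A1 is to provide a spectral decomposition. We already have \eqref{spectral}, so A1 will not be used.

The first lemma says that an $\alpha$-orthonormal sequence that captures nearly the full variance of each component consists of approximate eigenfunctions. It holds for every $\alpha$ and does not involve the data.

\begin{lemma}\label{residual}
If $u_1,u_2,\ldots$ are orthonormal for $\ip{\cdot}{\cdot}_\alpha$, then
\[
\sum_i\|\CC u_i-\lambda_iu_i\|^2\le2\sum_i\lambda_i\bigl(\lambda_i-\ip{\CC u_i}{u_i}\bigr).
\]
\end{lemma}

The second lemma shows that the regularized PCs do capture this much variance. It is the only place where maximality in \eqref{problem} is used.

\begin{lemma}\label{count}
Assume A2, and put $r_k=\sum_{j\le k}R_\alpha(\psi_j)$. Then for every $k$,
\[
\hat\lambda_k\ge\frac{\lambda_k}{1+r_k}-\varepsilon_n .
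\]
\end{lemma}

The two lemmas give the main theorem.

\begin{theorem}[Haghbin, Zhao and Maadooliat]\label{main}
Assume A2 and A3, and let $\alpha=\alpha(n)\to0$. Then with probability 1, for every $k$,
\[
\hat\lambda_k\to\lambda_k\qquad\text{and}\qquad\ip{\tilde\psi_k}{\psi_k}\to1\qquad\text{as }n\to\infty .
\]
\end{theorem}

The coordinates of $\alpha$ may tend to zero at arbitrary and unrelated rates. They may also depend on the data, provided that they tend to zero almost surely. The next statement contains Corollaries 4.1 and 4.2 of \citet{hzm}. In it, $\mathcal P_x$ is the orthogonal projection of $\HH$ onto the span of $x$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, with probability 1, for every $k$,
\[
\|\tilde\psi_k-\psi_k\|\to0,\qquad
\|\mathcal P_{\hat\psi_k}-\mathcal P_{\psi_k}\|_{\mathcal L(\HH)}\to0,\qquad
R_\alpha(\hat\psi_k)\to0 .
\]
\end{corollary}

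Two small changes to the proof remove the remaining assumptions.

\begin{theorem}\label{general}
Assume none of A1--A3, and let $\alpha=\alpha(n)\to0$. Then with probability 1, for every $k$ with $\lambda_k>0$, we have $\hat\lambda_k\to\lambda_k$, and the distance in $\HH$ from $\tilde\psi_k$ to the eigenspace of $\lambda_k$ tends to zero.
\end{theorem}

\section{Comparison with Earlier Proofs}\label{comparison}
We know of two earlier routes to consistency.

\paragraph{Induction over the PCs.}
Following \citet{silverman}, \citet{hzm} carry three limits through an induction: those of the eigenvalue, the eigenfunction and the roughness $R_\alpha(\hat\psi_k)$. The inductive step rests on their Lemma A.1. That lemma compares, uniformly on the penalized unit ball, the orthogonal projection away from the earlier population PCs with the $\alpha$-orthogonal projection away from their estimates. The present proof has no induction and uses neither projection. It also needs no estimate of the roughness of $\hat\psi_k$, whose decay is read off afterwards in Corollary \ref{cor}.

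\paragraph{Half-smoothing and perturbation.}
The second route passes to an ordinary eigenproblem and applies perturbation theory \citep[see][]{qi,lakraj}. Those papers prove more than consistency, so we compare with the shortest form of this route that we can assemble. It has four steps.
\begin{enumerate}
\item Represent the penalty by an unbounded self-adjoint operator $\mathcal Q_\alpha$, and show that $\mathcal S_\alpha=(\mathcal I+\mathcal Q_\alpha)^{-1/2}$ is an isometry of $\HH$ onto $\WW_\alpha$.
\item Identify the $\mathcal S_\alpha^{-1}\hat\psi_k$ as eigenfunctions of $\mathcal S_\alpha\hC\mathcal S_\alpha$.
\item Show that $\mathcal S_\alpha\to\mathcal I$ strongly, and use compactness and \eqref{slln} to deduce that $\mathcal S_\alpha\hC\mathcal S_\alpha\to\CC$ in norm.
\item Apply perturbation theorems for eigenvalues and for eigenfunctions, and transform back.
\end{enumerate}
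In our proof, the single line \eqref{bessel} makes this change of variables unnecessary, and the elementary estimates that replace the perturbation theorems are written out in full. The proof of Theorem \ref{main} uses neither the completeness of $\WW_\alpha$ nor any eigenvalue equation for $\hat\psi_k$.

\paragraph{Origin of the ingredients.}
Lemma \ref{count} is the dimension count behind the Courant--Fischer principle. Testing the penalized problem on population eigenfunctions is already part of Silverman's argument. Lemma \ref{residual} adapts the idea of \citet{hoffman}, who expand a squared norm and use that the squared inner products of two orthonormal bases form a doubly stochastic matrix. Bounding an eigenvector's error by its residual divided by a spectral gap is the simplest case of the $\sin\theta$ theorem of \citet{davis}, and residuals formed with the population eigenvalues are used by \citet{yu}. What we add is the observation that the matrix $(\ip{\hat\psi_i}{\psi_j}^2)$ is doubly \emph{sub}stochastic whatever the penalty, and that this is enough for consistency.

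\section{Conclusion}\label{conclusion}
The strong consistency of ReMFPCA follows from Bessel's inequality, a dimension count and the law of large numbers. The argument uses only the two properties of the penalty listed in Section \ref{notation}. It therefore applies equally to other orders of derivative and to domains of higher dimension, and the case $p=1$ gives Silverman's theorem.

The method has a limitation. The finite-sample bound \eqref{bound} controls the squared error of the PCs by the first power of $\varepsilon_n$, so it does not give sharp rates or limit distributions. Perturbation theory remains the appropriate tool for those questions.

\section*{Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{existence}]
Let $\mathcal K$ be $\CC$ or $\hC$. Then $\ip{\mathcal K\varphi}{\varphi}=\sum_j\kappa_j\ip{\varphi}{e_j}^2$ for some unit vectors $e_j\in\HH$ and summable $\kappa_j\ge0$. Given the first $k-1$ solutions, let $B$ be the closed unit ball of their orthogonal complement in the Hilbert space $\WW_\alpha$. The set $B$ is weakly compact. Each $\ip{\cdot}{e_j}$ is a linear functional of norm at most 1 on $\WW_\alpha$, so the series converges uniformly on $B$ and its sum is weakly continuous there. The sum therefore attains its maximum on $B$. If the maximum is positive, homogeneity forces $\|\varphi\|_\alpha=1$ at a maximizer. If it is zero, any $\varphi\in B$ with $\|\varphi\|_\alpha=1$ is a solution.
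\end{proof}

\begin{proof}[Proof of Lemma \ref{residual}]
Fix $j$ and $N$, and put $v=\sum_{i\le N}\ip{u_i}{\psi_j}u_i$ and $s=\sum_{i\le N}\ip{u_i}{\psi_j}^2$. Then
\begin{equation}\label{bessel}
s=\ip{v}{\psi_j}\le\|v\|\le\|v\|_\alpha=\sqrt s ,
\end{equation}
so $s\le1$. Since $N$ is arbitrary, \eqref{spectral} gives
\[
\sum_i\|\CC u_i\|^2=\sum_j\lambda_j^2\sum_i\ip{u_i}{\psi_j}^2\le\sum_j\lambda_j^2 .
\]
Because $\|u_i\|\le1$, we also have
\[
\|\CC u_i-\lambda_iu_i\|^2\le\|\CC u_i\|^2-2\lambda_i\ip{\CC u_i}{u_i}+\lambda_i^2 .
\]
Summing over $i$ proves the lemma. All the series converge, since $\sum_i\lambda_i<\infty$ and $0\le\ip{\CC u_i}{u_i}\le\lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
Problem \eqref{problem} has only $k-1$ linear constraints, so some $\varphi=\sum_{j\le k}b_j\psi_j$ is feasible. By the triangle and Cauchy--Schwarz inequalities, $R_\alpha(\varphi)\le r_k\sum_jb_j^2=r_k\|\varphi\|^2$. Hence $\|\varphi\|^2\le1=\|\varphi\|_\alpha^2\le(1+r_k)\|\varphi\|^2$, and
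\[
\hat\lambda_k\ge\ip{\hC\varphi}{\varphi}\ge\ip{\CC\varphi}{\varphi}-\varepsilon_n\ge\lambda_k\|\varphi\|^2-\varepsilon_n\ge\frac{\lambda_k}{1+r_k}-\varepsilon_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Work on the event where $\varepsilon_n\to0$ and $\alpha\to0$, which has probability 1. On this event $r_i\to0$ for each $i$. Since $\|\hat\psi_i\|\le1$, we have $|\hat\lambda_i-\ip{\CC\hat\psi_i}{\hat\psi_i}|\le\varepsilon_n$. Lemmas \ref{residual} and \ref{count} therefore give
\begin{equation}\label{bound}
\sum_i\|\CC\hat\psi_i-\lambda_i\hat\psi_i\|^2\le2\sum_i\lambda_i^2\,\frac{r_i}{1+r_i}+4\varepsilon_n\sum_i\lambda_i ,
\end{equation}
and the right side tends to zero by dominated convergence.

Fix $k$, and write $\hat\psi_k=c\,\psi_k+w$ with $\ip{w}{\psi_k}=0$ and $0\le c\le1$. By A3, the distance $\gamma$ from $\lambda_k$ to $\{0\}\cup\{\lambda_j:j\ne k\}$ is positive. By \eqref{spectral} and \eqref{bound},
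\[
\gamma\|w\|\le\|\CC w-\lambda_kw\|=\|\CC\hat\psi_k-\lambda_k\hat\psi_k\|\to0 .
\]
Thus $\ip{\CC\hat\psi_k}{\hat\psi_k}=\lambda_kc^2+o(1)$, and Lemma \ref{count} yields
\[
\lambda_k-o(1)\le\hat\lambda_k=\lambda_kc^2+o(1)\le\lambda_k+o(1).
\]
Hence $\hat\lambda_k\to\lambda_k$ and, as $\lambda_k>0$, also $c\to1$. Finally, $\ip{\tilde\psi_k}{\psi_k}=c/\|\hat\psi_k\|$ lies between $c$ and $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For unit vectors $a,b\in\HH$ we have $\|a-b\|^2=2-2\ip{a}{b}$. Moreover, $\mathcal P_a-\mathcal P_b=(a-b)\otimes a+b\otimes(a-b)$ has norm at most $2\|a-b\|$. Taking $a=\tilde\psi_k$ and $b=\psi_k$ gives the first two limits. With $c$ as above, $R_\alpha(\hat\psi_k)=1-\|\hat\psi_k\|^2\le1-c^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Work on the same event as before. To dispense with A2, fix $k$ with $\lambda_k>0$ and let $0<\eta<\lambda_k$. By density and the Gram--Schmidt process, there are $\HH$-orthonormal $\phi_1,\ldots,\phi_k\in\WW^2$ arbitrarily close to $\psi_1,\ldots,\psi_k$. Choose them, independently of $n$, so close that $\ip{\CC\varphi}{\varphi}\ge(\lambda_k-\eta)\|\varphi\|^2$ on their span. The proof of Lemma \ref{count}, applied to this span, gives
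\[
\hat\lambda_k\ge\frac{\lambda_k-\eta}{1+\sum_{j\le k}R_\alpha(\phi_j)}-\varepsilon_n .
\]
Letting $n\to\infty$ and then $\eta\to0$, we obtain $\liminf_n\hat\lambda_k\ge\lambda_k$. It follows that, for every $i$, the positive part of $\lambda_i(\lambda_i-\ip{\CC\hat\psi_i}{\hat\psi_i})$ tends to zero. This positive part is at most $\lambda_i^2$, so Lemma \ref{residual} and dominated convergence again give $\sum_i\|\CC\hat\psi_i-\lambda_i\hat\psi_i\|^2\to0$.

To dispense with A3, write $\hat\psi_k=z+w$, where $z$ lies in the eigenspace of $\lambda_k$ and $w$ is orthogonal to that eigenspace, and put $c=\|z\|\le1$. The distance $\gamma$ from $\lambda_k$ to $\{0\}\cup\{\lambda_j:\lambda_j\ne\lambda_k\}$ is positive because $\lambda_j\to0$. The last two displays in the proof of Theorem \ref{main} now hold as written, and give $\|w\|\to0$, $\hat\lambda_k\to\lambda_k$ and $c\to1$. The distance from $\tilde\psi_k$ to the eigenspace is $\|w\|/\|\hat\psi_k\|$, which tends to zero since $\|\hat\psi_k\|\ge c$.
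\end{proof}

\end{document}
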